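# The Approximation Power of the Variational Gaussian Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The variational Gaussian process (VGP) approximates a posterior by passing a $c$-dimensional latent input through a Gaussian process anchored at $m$ learned points. We sharpen its universal approximation theorem for posteriors on $\mathbb R^d$. First, a single integrability condition is necessary and sufficient for the KL divergence to vanish, for every $c\ge1$. Second, for $\beta$-Hölder log-likelihoods the best worst-case divergence is $m^{-2\beta/d}$ up to logarithmic factors, again for every $c\ge 1$. The lower bound places no restriction on the size of the parameters. Third, the tractable objective used for training has a threshold at $c=d$. When $c\ge d$, it can be made tight for every posterior that the VGP can approximate. When $c<d$, it can be made tight only for the Gaussian posteriors of probabilistic PCA.

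## 1 Introduction

Variational inference replaces a posterior by the nearest member of a chosen family, so the family limits its accuracy. Hierarchical families gain flexibility from latent variables of their own (Ranganath et al., 2016). The VGP of Tran, Ranganath and Blei (2016) is a nonparametric example.

The main theorem of Tran et al. asserts that the KL divergence from the VGP to a posterior can be driven to zero whenever the posterior has a continuous quantile function. Their argument uses one latent input coordinate per latent variable and gives no rate. It concerns a divergence that the inference algorithm cannot evaluate. It also deduces convergence in KL from convergence of mappings, a step that can fail in the tails.

This paper makes three contributions:

1. We identify exactly which posterior densities the VGP can approximate. No continuity is needed, and a scalar latent input suffices.
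2. We determine how much variational data a smooth posterior requires, with upper and lower bounds that match up to logarithmic factors.
3. For every latent input dimension, we identify exactly the posteriors for which the tractable objective can approach the log evidence.

**Technical summary.** We build two kinds of mappings. The first is a curve that spends the right amount of time near each point of $\mathbb R^d$. It gives a good marginal distribution, but many distant inputs produce nearly the same sample. The second is a diffeomorphism, which a Gaussian auxiliary model can invert. A rescaling argument shows that such inversion at small noise needs $d$ input coordinates. For the lower bound on the rate, we replace the kernel by a rational function with almost the same conditional variances, and then count sign patterns of polynomials.

## 2 Variational Gaussian Process

We fix the family, describe the posteriors it can reach, and then quantify the cost of reaching them. Throughout, $p$ is the posterior density on $\mathbb R^d$. We write $\gamma$ for the standard normal density and $\varphi_s$ for the density of $\mathcal N(0,s^2I)$, in any dimension.

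### 2.1 Gaussian processes

The kernel on $\mathbb R^c$ is
$$k(s,s')=\sigma^2\exp\Big(-\tfrac12\sum_{j=1}^c\omega_j(s_j-s_j')^2\Big),\qquad \sigma>0,\quad\omega_j\ge0 .$$
The variational data are $m\ge1$ pairs $(s_n,t_n)\in\mathbb R^c\times\mathbb R^d$ with invertible Gram matrix $K_{ss}$. Conditioning $d$ independent processes on these pairs gives the mean and variance
$$\mu(\xi)=K_{\xi s}K_{ss}^{-1}t,\qquad v(\xi)=\sigma^2-K_{\xi s}K_{ss}^{-1}K_{s\xi}.$$
Because the outputs are free, $\mu$ can be any combination of the functions $k(\cdot,s_n)$ with coefficients in $\mathbb R^d$. Setting $\omega_j=0$ switches off a coordinate, so a construction for one value of $c$ applies to all larger values.

### 2.2 Variational Gaussian processes

We use a Gaussian location mean-field with scale $\tau\ge0$. Writing $f$ for the value of the random mapping at $\xi$, the VGP is
$$\xi\sim\mathcal N(0,I_c),\qquad f\mid\xi\sim\mathcal N(\mu(\xi),v(\xi)I_d),\qquad z\mid f\sim\mathcal N(f,\tau^2I_d).$$
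The case $\tau=0$ is the point-mass mean-field in the proof of Tran et al. We write $q$ for this model and for its marginal in $z$. Let $\mathcal Q_m$ contain all VGPs with at most $m$ pairs and arbitrary $\sigma,\omega,\tau$.

### 2.3 Universal approximation theorem

Away from the variational data, the process reverts to its prior. A nondegenerate VGP therefore has tails at least as heavy as some Gaussian, and the divergence charges $-\log p$ on those tails. This suggests the condition
$$\int W(z)\,e^{-b|z|^2}\,dz<\infty\quad\text{for some }b>0,\qquad W=\max(0,-\log p).\tag{G}$$
There is no other obstruction.

**Theorem 1 (Exact universality).** *Let $p$ be any probability density on $\mathbb R^d$ and let $c\ge1$. If (G) holds, there are VGPs $q_k$ with $\tau=0$ and $\mathrm{KL}(q_k\|p)\to0$. If (G) fails, then $\mathrm{KL}(q\|p)=\infty$ for every VGP $q$.*

The proof is in Appendix B. Condition (G) allows discontinuous, unbounded and heavy-tailed densities. It holds whenever $-\log p\le Ce^{C|z|^2}$.

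It fails for $p(z)\propto\exp(-e^{z^4})$ on $\mathbb R$, although this density is positive and has a continuous quantile function. Thus the original hypothesis is neither necessary nor, for the family used in its proof, sufficient.

### 2.4 Size of the variational data

For $\beta,H>0$, let $\mathcal P(\beta,H)$ be the set of densities with $\|\log(p/\gamma)\|_{C^\beta(\mathbb R^d)}\le H$. This norm bounds all derivatives up to order $\lceil\beta\rceil-1$. It also bounds the Hölder constants, with exponent $\beta+1-\lceil\beta\rceil$, of the derivatives of top order. Such posteriors arise from a standard normal prior and a bounded Hölder log-likelihood.

**Theorem 2 (Optimal rate).** *Fix $c,d\ge1$ and $\beta,H>0$. There is a constant $C$ such that, for all large $m$,*
$$C^{-1}(m\log m)^{-2\beta/d}\;\le\;\sup_{p\in\mathcal P(\beta,H)}\;\inf_{q\in\mathcal Q_m}\mathrm{KL}(q\|p)\;\le\;m^{-2\beta/d}(\log m)^{C}.$$

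The proof is in Appendix D. The exponent does not depend on $c$. The lower bound covers nearly coincident inputs, arbitrarily large outputs, and all kernel hyperparameters.

## 3 Black box inference

The marginal density of a VGP is intractable, so inference maximizes a looser bound. We now ask when that bound can be tight.

### 3.1 Variational objective

The objective $\widetilde{\mathcal L}$ of Tran et al. uses an auxiliary model $r(\xi,f\mid z)$. Its gap to the log evidence is
$$\Delta_p(q,r)=\log p(x)-\widetilde{\mathcal L}=\mathrm{KL}\big(q(\xi,f,z)\,\big\|\,p(z)\,r(\xi,f\mid z)\big)\ \ge\ \mathrm{KL}(q\|p).$$
We call $r$ *Gaussian* if each $r(\cdot\mid z)$ is a nondegenerate Gaussian, with parameters that are arbitrary measurable functions of $z$. We call it *factorized* if the covariances are also diagonal, as in Tran et al.

Our constructions take $\tau>0$ and $r(\xi,f\mid z)=r(\xi\mid z)\varphi_\tau(f-z)$. The second factor cancels $q(z\mid f)$, which gives
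$$\Delta_p(q,r)=\mathrm{KL}\big(q(\xi,z)\,\|\,p(z)r(\xi\mid z)\big)+\tfrac d2\,\mathbb E\log\big(1+\tau^2/v(\xi)\big).\tag{1}$$

### 3.2 Tightness of the objective

**Theorem 3 (Dimension threshold).** *Let $p$ be any probability density on $\mathbb R^d$. In (a) and (b), the infimum is over all VGPs and all Gaussian $r$. Both statements also hold when $r$ is restricted to be factorized.*

*(a) If $c\ge d$, then $\inf\Delta_p=0$ if and only if (G) holds.*

*(b) If $c<d$, then $\inf\Delta_p=0$ if and only if $p=\mathcal N(\mu_0,AA^\top+s^2I)$ for some $\mu_0\in\mathbb R^d$, $A\in\mathbb R^{d\times c}$ and $s>0$.*

*(c) If $c\ge d$ and $m$ is large, then for every $p\in\mathcal P(\beta,H)$ some $q\in\mathcal Q_m$ and Gaussian $r$ satisfy $\Delta_p(q,r)\le Cm^{-2\beta/d}(\log m)^{4\beta}$, where $C=C(d,\beta,H)$.*

Parts (a) and (b) are proved in Appendix E, and part (c) in Appendix D.1. By Theorem 2, the exponent in (c) is optimal. For $c<d$ the family is still universal, yet its objective keeps a positive gap on every non-Gaussian posterior, however much variational data is used.

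## 4 Related work

The closest approximation results concern implicit variational families. Plummer et al. (2021) study continuous mappings of a scalar latent variable with Gaussian noise. They prove large $L^1$ support, posterior contraction rates, and stochastic boundedness of the variational KL divergence. Plummer (2025) proves universality of semi-implicit families in $L^1$ and in $\mathrm{KL}(p\|q)$ under tail conditions, with upper rates for ReLU networks. Nguyen (2026) studies necessary and sufficient conditions for approximation by finite Gaussian mixtures, also in $\mathrm{KL}(p\|q)$. Our results concern $\mathrm{KL}(q\|p)$ and the finite parameterization of the VGP, and they include a matching lower bound. Space-filling generators were used for Wasserstein approximation by Bailey and Telgarsky (2018).

Theorem 3 has precursors for variational auto-encoders, where the divergence runs in the other direction. Dai and Wipf (2019) obtain tightness through a small-noise limit when the latent dimension is large enough, using unrestricted mappings and full covariances. We use the same limit. Its connection, for diagonal covariances, with orthogonal Jacobian columns appears in Rolínek et al. (2019) and Reizinger et al. (2022).

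Shekhovtsov et al. (2022), building on Arnold and Strauss (1991), show that an *exactly* tight Gaussian auto-encoder with constant noise is probabilistic PCA. The last step of our necessity proof for Theorem 3(b) is that argument. Their approximate version assumes finite spaces and probabilities bounded below, which excludes vanishing noise. We prove that the noise cannot vanish when $c<d$.

Several other tools are borrowed:

- The transport in Appendix D.1 is the heat flow map of Kim and Milman (2012). Stéphanovitch (2024) studies its regularity for Hölder perturbations of a Gaussian.
- Appendix C combines Gaussian quasi-interpolation (Maz'ya and Schmidt, 1996) with iterated deconvolution (Kruijer et al., 2010). Appendix D.2 uses Gaussian-regularized sampling (Qian, 2003).
- Restricting a Gaussian network to a lattice, so that it becomes polynomial in its parameters, is due to Bartlett and Williamson (1996).
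- Approximating $e^{-y}$ by the reciprocal of a Taylor polynomial is from Cody et al. (1969).

## 5 Discussion

The latent input dimension affects neither the posteriors that the VGP can reach nor the exponent of the rate. It does decide whether the tractable objective can be tight for a non-Gaussian posterior.

These results describe the best parameters, and do not show that stochastic optimization finds them. We have not determined the exact logarithmic factor in Theorem 2, or the rate in Theorem 3(c) when $r$ must be factorized.

## References

- Arnold, B. and Strauss, D. (1991). Bivariate distributions with conditionals in prescribed exponential families. *JRSS B*.
- Bailey, B. and Telgarsky, M. (2018). Size-noise tradeoffs in generative networks. *NeurIPS*.
- Bartlett, P. and Williamson, R. (1996). The VC dimension and pseudodimension of two-layer neural networks with discrete inputs. *Neural Computation*.
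- Cody, W., Meinardus, G. and Varga, R. (1969). Chebyshev rational approximations to $e^{-x}$ in $[0,+\infty)$ and applications to heat-conduction problems. *J. Approx. Theory*.
- Dai, B. and Wipf, D. (2019). Diagnosing and enhancing VAE models. arXiv:1903.05789.
- Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.
- Kim, Y.-H. and Milman, E. (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*
- Kruijer, W., Rousseau, J. and van der Vaart, A. (2010). Adaptive Bayesian density estimation with location-scale mixtures. *Electron. J. Stat.*
- Maz'ya, V. and Schmidt, G. (1996). On approximate approximations using Gaussian kernels. *IMA J. Numer. Anal.*
- Nazarov, F. (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*.
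- Nguyen, H. D. (2026). Characterisations of Kullback–Leibler approximation by finite Gaussian mixtures. arXiv:2604.10899.
- Plummer, S. (2025). From tail universality to Bernstein–von Mises: a unified statistical theory of semi-implicit variational inference. arXiv:2512.06107.
- Plummer, S., Zhou, S., Bhattacharya, A., Dunson, D. and Pati, D. (2021). Statistical guarantees for transformation based models with applications to implicit variational inference. arXiv:2010.14056.
- Qian, L. (2003). On the regularized Whittaker–Kotel'nikov–Shannon sampling formula. *Proc. AMS*.
- Ranganath, R., Tran, D. and Blei, D. (2016). Hierarchical variational models. *ICML*.
- Reizinger, P. et al. (2022). Embrace the gap: VAEs perform independent mechanism analysis. *NeurIPS*.
- Rolínek, M., Zietlow, D. and Martius, G. (2019). Variational autoencoders pursue PCA directions (by accident). *CVPR*.
- Shekhovtsov, A., Schlesinger, D. and Flach, B. (2022). VAE approximation error: ELBO and exponential families. *ICLR*.
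- Stéphanovitch, A. (2024). Smooth transport map via diffusion process. arXiv:2411.10235.
- Tran, D., Ranganath, R. and Blei, D. (2016). The variational Gaussian process. *ICLR*; arXiv:1511.06499.
- Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*.

## A Preliminary lemmas

In the appendices, $\eta$ denotes an independent standard normal vector. Constants $C$ may change from line to line, and symbols introduced within a proof are local to it.

**Lemma 1.** *Assume (G) with exponent $b$.*

*(i) If densities $q_k\le Ce^{-b|z|^2}$ converge to $q$ in $L^1$, then $\mathrm{KL}(q_k\|p)\to\mathrm{KL}(q\|p)$.*

*(ii) There are densities $p_0$ with $\mathrm{KL}(p_0\|p)$ arbitrarily small that are constant on each of finitely many cubes $\delta n+[0,\delta']^d$ and zero elsewhere. Here $n\in\mathbb Z^d$ and $\delta'<\delta$.*

*Proof.* For (i), the integrands are dominated by $Ce^{-b|z|^2/2}+Ce^{-b|z|^2}(W+p)$. For (ii), condition $p$ on $\{|z|\le R,\ p\le R\}$. The divergence of this conditional from $p$ tends to zero as $R\to\infty$. Approximate it in $L^1$ by uniformly bounded histograms of the stated form, with uniformly bounded support, and apply (i). ∎

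**Lemma 2.** *Let $\ell=\rho h$, $\omega_1=\ell^{-2}$ and $\omega_j\le\ell^{-2}$. Suppose every input has first coordinate in $h\mathbb Z$. Then $\sqrt v$ is $(\sigma/\ell)$-Lipschitz and*
$$v(\xi)\ge\sigma^2e^{-\pi^2\rho^2}\sin^2(\pi\xi_1/h).$$
*If a point $nh$ nearest to $\xi_1$ is not the first coordinate of an input, then also $v(\xi)\ge4\pi^{-2}\sigma^2e^{-\pi^2\rho^2}$.*

*Proof.* By scaling take $\sigma=1$. In the reproducing kernel Hilbert space, $\sqrt{v(\xi)}$ is the distance from $k(\xi,\cdot)$ to the span of the $k(s_n,\cdot)$. The Lipschitz bound follows from $\|k(\xi,\cdot)-k(\xi',\cdot)\|\le|\xi-\xi'|/\ell$.

Also $\sqrt{v(\xi)}\ge|g(\xi)|/\|g\|$ for every $g$ that vanishes at the inputs. By the Fourier formula for the norm, $x\mapsto e^{itx_1}k(\xi,x)$ has norm $e^{t^2\ell^2/2}$. Take $g(x)$ to be $k(\xi,x)$ times either $\sin(\pi x_1/h)$ or $\operatorname{sinc}(x_1/h-n)$, where $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$. Each multiplier is an average of unimodular multiples of $e^{itx_1}$ with $|t|\le\pi/h$. Hence $\|g\|\le e^{\pi^2\rho^2/2}$, and both bounds follow. ∎

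## B Proof of Theorem 1

**Necessity.** If $\tau=0$ and all $\omega_j=0$, then $q$ is a point mass and the divergence is infinite. Otherwise $v+\tau^2$ is bounded below on some ball. Hence $q\ge g:=b'e^{-b|z|^2}$ for some $b,b'>0$. A finite divergence implies $\int q\log^+(q/p)<\infty$, and so $\int g\log^+(g/p)<\infty$. Since $W\le\log^+(g/p)+|\log g|$, condition (G) follows.

**Sufficiency.** We may take $c=1$. We first describe a limiting distribution, and then approach it with random variational data.

*Step 1: the limit.* Take $p_0$ from Lemma 1. The periodic function $\theta(u)=\sum_{n\in\mathbb Z}\varphi_\rho(u-n)$ tends to 1 uniformly as $\rho\to\infty$. Let $v_M$ be the conditional variance for unit amplitude, length scale $\rho$ and inputs $\{-M,\dots,M\}$. It decreases to a 1-periodic function $v_\infty$. By Lemma 2, $v_\infty$ is continuous and positive off $\mathbb Z$.

Let $X\sim p_0$ and $U\sim\mathrm{Unif}[0,1]$ be independent, and let $q^*$ be the law of
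$$\theta(U)X+\sigma\sqrt{v_\infty(U)}\,\eta .$$
As $\rho\to\infty$ and $\sigma\to0$, we have $q^*\to p_0$ in $L^1$ and $q^*\le Ce^{-b|z|^2}$. By Lemma 1, we can fix $p_0$, $\rho$ and $\sigma^2\le1/(4b)$ so that $\mathrm{KL}(q^*\|p)$ is as small as desired.

*Step 2: the variational data.* Draw $X_1,X_2,\dots$ independently from $p_0$. Cut $\mathbb R$ into $N$ intervals of equal Gaussian mass, and let $g=X_j$ on the $j$th. Put $h=N^{-2}$, $M=N^3$ and $\omega_1=(\rho h)^{-2}$. Use the inputs $nh$ for $|n|\le M$, with
$$\mu(\xi)=\sum_{|n|\le M}g(nh)\,\varphi_\rho(\xi/h-n),\qquad v(\xi)=\sigma^2v_M(\xi/h).$$
The function $\mu$ is bounded, uniformly in $N$ and the $X_j$.

Let $U_N$ be the fractional part of $\xi/h$. For an interval $J\subset[0,1]$, the event that $\xi$ lies in the $j$th interval and $U_N\in J$ has probability $|J|/N+O(h)$. So for almost every sequence $(X_j)$, the pair $(g(\xi),U_N)$ converges in law to $(X,U)$.

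With probability tending to one, $\xi$ is farther than $\sqrt N h$ from every cut point and $|\xi/h|\le M/2$. On this event $\mu(\xi)=\theta(U_N)g(\xi)+o(1)$ and $v_\infty(U_N)\le v_M(\xi/h)\le v_{\lfloor M/3\rfloor}(U_N)$. Therefore
$$(\mu(\xi),v(\xi),U_N)\ \Rightarrow\ (\theta(U)X,\ \sigma^2v_\infty(U),\ U).\tag{2}$$

*Step 3: the divergence.* Let $B=\{\operatorname{dist}(\xi/h,\mathbb Z)<\delta\}$, and let $q'$ be the law of $z$ given $B^c$. By convexity of KL,
$$\mathrm{KL}(q\|p)\le\mathrm{KL}(q'\|p)+\mathbb E\Big[\mathbf 1_B\big(-\tfrac d2\log v(\xi)+W(z)\big)\Big].\tag{3}$$

On $B^c$, Lemma 2 bounds $v$ below. Hence $q'\le C_\delta e^{-b|z|^2}$ with a deterministic constant. By (2), $q'$ converges pointwise to the law defining $q^*$ conditioned on $\delta\le U\le1-\delta$. By Lemma 1 and bounded convergence, the first term of (3), averaged over the $X_j$, tends to $\mathrm{KL}(q^*\|p)$ as $N\to\infty$ and then $\delta\to0$.

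For the second term, fix $\xi$ and average over the $X_j$. If the lattice point nearest to $\xi$ is an input, some $X_j$ has coefficient at least $\varphi_\rho(1/2)$ in $\mu(\xi)$. Then $\mu(\xi)$ has a bounded density with bounded support. Otherwise Lemma 2 bounds $v(\xi)$ below. In both cases $z$ has density at most $Ce^{-b|z|^2}$, so $\mathbb E[W(z)\mid\xi]\le C$, uniformly in $N$ and $\delta$.

Since $U_N$ has a bounded density, Lemma 2 now bounds the averaged second term by $C\delta\log(1/\delta)$. Some realization of the $X_j$ does at least as well as the average. ∎

## C Realizing a diffeomorphism

For an invertible matrix $J$, put $\Sigma=(J^\top J)^{-1}$ and
$$D(J)=\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\operatorname{diag}\Sigma)\big)=\tfrac12\log\frac{\det\operatorname{diag}\Sigma}{\det\Sigma}.$$
Rescaling the columns of $J$ leaves $D(J)$ unchanged.

**Lemma 3.** *Let $c=d$, $L\ge1$ and $\alpha,a\in(0,1]$. Let $T$ be a diffeomorphism of $\mathbb R^d$ with $\|\nabla T\|,\|(\nabla T)^{-1}\|\le L$. Suppose $T-\alpha\,\mathrm{id}$ extends holomorphically to $\{|\operatorname{Im}\zeta|<a\}$ with modulus at most $L$. Let $p_T$ be the density of $T(\xi)$.*

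*There are $C$ and $\varepsilon_0$, depending only on $d,L,\alpha$, such that the following holds for $0<\varepsilon\le\min(a,\varepsilon_0)$. Some VGP $q$ with $m\le C(a^{-1}\log^2(1/\varepsilon))^d$, some Gaussian $r_1$ and some factorized $r_2$ satisfy*
$$q(z)\le(1+\varepsilon)p_T(z)+\varepsilon e^{-|z|^2/(400\alpha^2)},\tag{4}$$
$$\Delta_{p_T}(q,r_1)\le\varepsilon,\qquad\Delta_{p_T}(q,r_2)\le\varepsilon+\mathbb E\,D(\nabla T(\xi)).$$

*Proof.* Define the parameters by
$$K=\lceil12\log(1/\varepsilon)\rceil,\qquad\ell=\frac a{C_1K},\qquad e^{-\pi^2\rho^2}=\varepsilon^6,\qquad h=\frac\ell\rho,$$
$$e^{-R^2/8}=\varepsilon^{9d+20},\qquad\sigma=\varepsilon^4,\qquad\tau=\varepsilon^9,$$
where $C_1=C_1(d)$ is large. Take all $\omega_j=\ell^{-2}$. The inputs are the points of $h\mathbb Z^d$ of norm at most $2R$, which gives the bound on $m$.

*Step 1: the mean.* Let $P$ be convolution with $\varphi_\ell$, let $U=T-\alpha\,\mathrm{id}$, and let $\triangle$ be the Laplacian. The heat equation and Cauchy's estimates give, on $|\operatorname{Im}\zeta|\le a/2$ and for $1\le j\le K$,
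$$\sup|(I-P)^jU|\le(\ell^2/2)^j\sup|\triangle^jU|\le C\,(C_d\,\ell^2j^2/a^2)^j\le Ce^{-j}.$$
Set $g=\alpha\,\mathrm{id}+\sum_{0\le j<K}(I-P)^jU$. Then $g-\alpha\,\mathrm{id}$ is bounded on this strip, and $|Pg-T|=|(I-P)^KU|\le C\varepsilon^{12}$. Define
$$\mu(\xi)=\sum_{x\in h\mathbb Z^d,\ |x|\le2R}h^dg(x)\varphi_\ell(\xi-x).$$

By Poisson summation, the sum over the whole lattice differs from $Pg(\xi)$ by
$$\sum_{n\in\mathbb Z^d\setminus\{0\}}\int g(x)\varphi_\ell(\xi-x)e^{-2\pi in\cdot x/h}dx .$$
Shift the $n$th contour by $-2\pi i\rho\ell\,n/|n|$, which stays within the strip. That term is then at most $C(1+|\xi|)e^{2\pi^2\rho^2-4\pi^2\rho^2|n|}$, so the total is at most $C(1+|\xi|)\varepsilon^{12}$.

For $|\xi|\le R$, the omitted lattice points contribute at most $Ce^{-R^2/8}$. For all $\xi$, the weights $h^d\varphi_\ell(\xi-x)$ sum to at most 2. Hence
$$|\mu-T|\le\varepsilon^{11}=\varepsilon^2\tau\quad\text{on }\{|\xi|\le R\},\qquad|\mu|\le5\alpha R\quad\text{everywhere}.$$

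*Step 2: the variance.* Let $\varsigma=\sqrt{v+\tau^2}$, so that $\tau\le\varsigma\le2\varepsilon^4$. Since $\ell\ge\varepsilon^2$, Lemma 2 shows that $\varsigma$ is $\varepsilon^2$-Lipschitz. It also gives
$$\mathbb E\log(1+\tau^2/v)\le\mathbb E\log\big(1+\varepsilon^4/\sin^2(\pi\xi_1/h)\big)\le C\varepsilon^2 .$$
It remains to bound the first term of (1).

*Step 3: the auxiliary models.* Write $z=\mu(\xi)+\varsigma(\xi)\eta$, $x=T^{-1}(z)$ and $\Sigma=(\nabla T^\top\nabla T)^{-1}$. Set
$$r_1(\xi\mid z)=\mathcal N\big(\xi;x,\varsigma(x)^2\Sigma(x)\big),\qquad r_2(\xi\mid z)=\mathcal N\big(\xi;x,\varsigma(x)^2\operatorname{diag}\Sigma(x)\big).$$
On the event $E=\{|\xi|\le R,\ |\eta|\le R\}$ we have $|x-\xi|\le CR\varsigma(\xi)$. Cauchy's estimates give $\|\nabla^2T\|\le C\varepsilon^{-2}$. Therefore, on $E$,
$$\frac{\varsigma(x)}{\varsigma(\xi)}=1+O(R\varepsilon^2),\qquad\nabla T(x)=\nabla T(\xi)+O(R\varepsilon^2),\qquad\frac{x-\xi}{\varsigma(x)}=w+O(R^2\varepsilon^2),$$
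where $w=\nabla T(\xi)^{-1}\eta$. Substituting these and $p_T(z)=\gamma(x)/|\det\nabla T(x)|$ gives
$$\log\frac{q(\xi,z)}{p_T(z)r_1(\xi\mid z)}=O(R^3\varepsilon^2),\qquad\log\frac{r_1}{r_2}=\log\frac{\mathcal N(w;0,\Sigma(\xi))}{\mathcal N(w;0,\operatorname{diag}\Sigma(\xi))}+O(R^3\varepsilon^2).\tag{5}$$
Given $\xi$, the last logarithm has mean $D(\nabla T(\xi))$.

Off $E$, every logarithm in (5) is at most $C\tau^{-2}(R+|\xi|+|\eta|)^2$ in absolute value. Since $\mathbb P(E^c)\le Ce^{-R^2/4}$, Cauchy–Schwarz bounds their contribution by $\varepsilon^2$. Both bounds on the gap follow from (1).

*Step 4: the density.* Integrating the first estimate of (5) over $\xi$ shows that $E$ contributes at most $(1+\varepsilon)p_T$ to $q$. Its complement contributes at most
$$Ce^{-R^2/4}\,\tau^{-d}\sup_\xi e^{-|z-\mu(\xi)|^2/(4\varsigma(\xi)^2)} .$$
The bound $|\mu|\le5\alpha R$ gives $|z|^2/(400\alpha^2)\le|z-\mu|^2/(4\varsigma^2)+R^2/8$. As $\tau^{-d}e^{-R^2/8}=\varepsilon^{20}$, this proves (4). ∎

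## D Proof of Theorem 2

Both upper bounds start by smoothing the posterior. Write $p=\gamma w$ and $\beta'=\min(\beta,1)$. Let $\kappa$ have a smooth, real, even Fourier transform that is supported in the unit ball and equals 1 near the origin. For large $\lambda$, define the entire function
$$w_\lambda(x+iy)=Z^{-1}\int\kappa(u+i\lambda y)\,w(x-u/\lambda)\,du,$$
where $Z$ makes $p_\lambda=\gamma w_\lambda$ integrate to one.

All moments of $\kappa$ of positive order vanish, so Taylor's formula gives $|w_\lambda-w|\le C\lambda^{-\beta}$ on $\mathbb R^d$. Hence $\log(p_\lambda/p)$ is bounded, and
$$\mathrm{KL}(p_\lambda\|p)\le\int(p_\lambda-p)^2/p\le C\lambda^{-2\beta}.\tag{6}$$
The function $\kappa(\cdot+iy)$ has integral one, and $\int(1+|u|)(|\kappa|+|\nabla\kappa|)(u+iy)\,du\le Ce^{2|y|}$. Consequently
$$|w_\lambda(x+iy)-w(x)|\le C\lambda^{-\beta'}e^{2\lambda|y|},\qquad|\nabla w_\lambda(x+iy)|\le C\lambda e^{2\lambda|y|},\tag{7}$$
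and $w_\lambda(\cdot+iy)$ is $\beta'$-Hölder with constant $Ce^{2\lambda|y|}$. All constants are uniform over $\mathcal P(\beta,H)$.

### D.1 Upper bound for $c\ge d$, and Theorem 3(c)

Put $b_t=\sqrt{1-e^{-2t}}$ and $u_t(\zeta)=\mathbb E\,w_\lambda(e^{-t}\zeta+b_t\eta)$. On the strip $|\operatorname{Im}\zeta|<1/\lambda$, (7) shows that $\operatorname{Re}u_t\ge1/C$. Gaussian integration by parts and the Hölder bound give
$$|\nabla u_t|\le Ce^{-t}b_t^{\beta'-1},\qquad\|\nabla^2u_t\|\le Ce^{-2t}b_t^{\beta'-2}.$$
So $F_t=-\nabla u_t/u_t$ is holomorphic on the strip and real on $\mathbb R^d$, with
$$|F_t|+\|\nabla F_t\|\le M(t):=Ce^{-t}b_t^{\beta'-2}.$$
The integral $M_0=\int_0^\infty M(t)\,dt$ is finite and independent of $\lambda$.

We have $\partial_t(\gamma u_t)+\operatorname{div}(\gamma u_tF_t)=0$. Hence the backward flow $T_t$ of $F$, from time $t$ to time 0, carries $\gamma u_t$ to $p_\lambda$. Since $|\operatorname{Im}F_t(\zeta)|\le M(t)|\operatorname{Im}\zeta|$, Gronwall's inequality keeps a trajectory in the strip if it starts in $|\operatorname{Im}\zeta|<a:=e^{-M_0}/\lambda$.

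On this smaller strip, $T_t$ is holomorphic and $|T_t-\mathrm{id}|\le M_0$. On $\mathbb R^d$, it and its inverse are $e^{M_0}$-Lipschitz. By Montel's theorem, a subsequence converges as $t\to\infty$ to a map $T$ with the same properties. As $u_t\to1$, we get $p_T=p_\lambda$.

Apply Lemma 3 with $\alpha=1$ and $\varepsilon=\lambda^{-2\beta-2}$. This uses at most $C(\lambda\log^2\lambda)^d$ pairs, and (4) gives $\|q-p_\lambda\|_1\le C\varepsilon$. By (6),
$$\mathrm{KL}(q\|p)\le\Delta_p(q,r_1)=\Delta_{p_\lambda}(q,r_1)+\int q\log(p_\lambda/p)\le C\lambda^{-2\beta}.$$
Take $\lambda$ to be a small multiple of $m^{1/d}/\log^2m$. ∎

### D.2 Upper bound for $c=1$ and $d\ge2$

Set
$$R=\log\lambda,\qquad\tau=1/\lambda,\qquad\delta=\tau R^{-2d-3},\qquad\ell=\delta^dR^{-3d-3}.$$
Call a quantity *negligible* if it is $O(\lambda^{-A})$ for every $A$.

*Step 1: deconvolution.* Let $b=\sqrt{1-\tau^2}$, and define
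$$u(x)=\mathbb E\,w_\lambda\big((x+i\tau\eta)/b\big),\qquad\nu(x)=\varphi_b(x)\,u(x/b).$$
The function $u$ is real by symmetry. By (7), it is bounded between positive constants. On $|x|\le R+1$ we have $\nu\asymp\gamma$ and $|\nabla\log\nu|\le C\lambda$. With $\eta'$ another standard normal vector, Gaussian conditioning and the mean value property give
$$(\nu*\varphi_\tau)(z)=\gamma(z)\,\mathbb E\,u(bz+\tau\eta')=\gamma(z)\,\mathbb E\,w_\lambda\big(z+\tau(\eta'+i\eta)/b\big)=p_\lambda(z).$$

*Step 2: moving measures to a lattice.* Let $\chi(y)$ be $\prod_i\operatorname{sinc}(y_i)e^{-y_i^2/(2R^2)}$ times a continuous cutoff that equals 1 on $|y|\le R^2$ and 0 on $|y|\ge2R^2$. For a signed measure $\zeta$, define a signed measure on $\delta\mathbb Z^d$ by
$$\Pi\zeta(x)=\int\chi\big((y-x)/\delta\big)\,\zeta(dy).$$

The cutoff has negligible effect. Without it, $\hat\chi=\mathbf 1_{[-\pi,\pi]^d}*\varphi_{1/R}$. By Poisson summation, $\sum_n\chi(y-n)e^{it\cdot n}-e^{it\cdot y}$ is negligible, uniformly in $y$ and $|t|\le1$. The Fourier transform of $\varphi_\tau$ has negligible integral over frequencies above $1/\delta$. So for a point mass $\zeta$, the function $(\Pi\zeta-\zeta)*\varphi_\tau$ is uniformly negligible. It also has negligible mass beyond unit distance from the point. Integrating over $\zeta$,
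$$\|(\Pi\zeta-\zeta)*\varphi_\tau\|_1\ \text{ is negligible whenever }|\zeta|(\mathbb R^d)\le2.\tag{8}$$

Let $\mathcal X=\{x\in\delta\mathbb Z^d:|x|\le R\}$. The integral of $\chi$ is negligibly far from one, and $R^{2d+2}\delta\lambda=1/R$. Hence
$$\Pi\nu(x)=\delta^d\nu(x)\,\big(1+O(1/R)\big)\qquad(x\in\mathcal X).\tag{9}$$

*Step 3: a family of curves.* Split the ball of radius $R$ into $\lceil R^2\rceil$ shells of equal thickness. Since $d\ge2$ and the thickness is much larger than $\delta$, the lattice points of each shell are connected by steps of length at most $C\delta$. Tour a spanning tree of each shell in outward order, joining the tours by simple paths.

This gives a walk $x_1,\dots,x_N$ in $\mathcal X$ with steps at most $C\delta$. It visits each $x\in\mathcal X$ a number $n(x)\in[1,C]$ of times, and $|x_k|\ge|x_j|-1/R$ for $k\ge j$.

Let $\mathcal A$ be the nonempty compact convex set of probability vectors $a$ with
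$$\tfrac12\le\frac{a_j\,n(x_j)}{\delta^d\nu(x_j)}\le2\quad\text{for all }j.$$
For $a\in\mathcal A$ we have $a_j\ge e^{-CR^2}$, and $a_k\le Ca_j$ when $k\ge j$. Cut $\mathbb R$ into consecutive intervals $I_j$ of Gaussian mass $a_j$. Let $g_a=x_j$ on $I_j$, and let $\mu_a=g_a*\varphi_{\sqrt2\ell}$.

The cut points have size $O(R)$. For $t\in I_j$ of size $O(R)$,
$$\gamma(t)\le CR\,\mathbb P(\xi\ge t)\le CR\sum_{k\ge j}a_k\le CR^{d+1}\delta^{-d}a_j .$$
So the set $E_j$ of points of $I_j$ within $R\ell$ of an endpoint has mass at most $CR^{-2d-1}a_j$. In particular, every $I_j$ is longer than $2R\ell$. It follows that $|\mu_a-x_j|$ is at most $C\delta$ on $E_j$ and negligible on $I_j\setminus E_j$.

*Step 4: correcting for the transitions.* Restrict $\gamma$ to $\bigcup_jE_j$, and let $\zeta_a$ be its image under $\mu_a$ minus its image under $g_a$. Only $O(R^{2d})$ indices $j$ contribute to each value of $\Pi\zeta_a$. Hence $|\Pi\zeta_a(x)|\le C\delta^d\nu(x)/R$ on $\mathcal X$.

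Send $a$ to the vector with entries $\Pi(\nu-\zeta_a)(x_j)/n(x_j)$, normalized to sum to one. The normalizer is negligibly far from one. This follows from (8), because $\zeta_a$ has total mass zero and the lattice points outside $\mathcal X$ carry negligible total variation. By (9), this continuous map sends $\mathcal A$ into itself. Brouwer's theorem gives a fixed point $a$.

Write $\approx$ for a negligible $L^1$ difference after convolution with $\varphi_\tau$. By Step 3, the fixed point equation and (8),
$$\operatorname{law}(\mu_a(\xi))\approx\operatorname{law}(g_a(\xi))+\zeta_a\approx\Pi\nu-\Pi\zeta_a+\zeta_a\approx\nu .$$

*Step 5: the VGP.* Take $h=\ell/R$, $\omega_1=\ell^{-2}$, $\sigma=e^{-R^2}$ and
$$\mu(t)=\sum_{|nh|\le2R}h\,(g_a*\varphi_\ell)(nh)\,\varphi_\ell(t-nh).$$
By Poisson summation, $\sum_{n\in\mathbb Z}h\,\varphi_\ell(t-nh)\varphi_\ell(nh-t')$ equals $\varphi_{\sqrt2\ell}(t-t')$ up to negligible relative error. So $\mu-\mu_a$ is negligible on $[-R,R]$, and $|\mu|\le2R$ everywhere. Thus $\|q-p_\lambda\|_1$ is negligible and $\log(q/p)\le CR^2$.

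The inequality $t\log t-t+1\le C(1+\log^+t)(\sqrt t-1)^2$ and (6) now give
$$\mathrm{KL}(q\|p)\le CR^2\int(\sqrt q-\sqrt p)^2\le CR^2\lambda^{-2\beta}.$$
We used at most $\lambda^dR^{C}$ pairs. Take $\lambda=m^{1/d}(\log m)^{-C}$. ∎

### D.3 Lower bound

The variance involves $K_{ss}^{-1}$, which can be arbitrarily ill-conditioned. We therefore approximate the kernel in the order of positive semidefinite matrices. Let $E_L(y)=\sum_{j=0}^Ly^j/j!$.

**Lemma 4.** *Let $n$ be large and $L=n^2$. For any real $t_1,\dots,t_n$, the matrices $K_{ij}=e^{-(t_i-t_j)^2/2}$ and $\tilde K_{ij}=1/E_L((t_i-t_j)^2/2)$ satisfy*
$$(1-e^{-n})K\preceq\tilde K\preceq(1+e^{-n})K .$$

*Proof.* For $|\operatorname{Im}\zeta|\le1/L$, put $y=\zeta^2/2$ and $g(\zeta)=1/E_L(y)-e^{-y}$.

If $|y|\le L/10$, then $|e^y-E_L(y)|\le3^{-L}$ and $|e^y|\ge1/2$. So $|g|\le C3^{-L}$.

If $|y|>L/10$, then $|\arg y|\le1/L$. With $j=\lfloor L/20\rfloor$, this gives
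$$\operatorname{Re}E_L(y)\ge\tfrac12E_L(|y|)\ge\tfrac12(|y|/j)^j\ge2^{j-2}|y|/j,\qquad|e^{-y}|\le e^{-|y|/2}.$$
Hence $g$ is holomorphic on the strip and $\int|g(t\pm i/L)|\,dt\le e^{-L/40}$. Shifting contours yields $|\hat g(w)|\le e^{-L/40-|w|/L}$.

For $a\in\mathbb R^n$, let $F(w)=\sum_ja_je^{it_jw}$. Then
$$a^\top Ka=\int|F|^2\gamma,\qquad|a^\top(\tilde K-K)a|\le\int|F|^2|\hat g| .$$
The Turán–Nazarov inequality (Nazarov, 1993) states that $\sup_I|F|\le(C|I|/|E|)^{n-1}\sup_E|F|$. It holds for every interval $I$ and every $E\subset I$ of positive measure, with an absolute constant $C$.

Let $E$ be the part of $[0,1]$ where $|F|^2\le2\int_0^1|F|^2$, so that $|E|\ge1/2$. We obtain $|F(w)|^2\le(C(1+|w|))^{2n}\,a^\top Ka$ for all $w$. The relative error is therefore at most $e^{-L/40+O(n\log n)}\le e^{-n}$. ∎

Call $\psi$ a *test function* if it is 1-Lipschitz, bounded by 1, and supported in $[0,1]^d$.

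**Lemma 5.** *Fix an integer $A\ge1$ and put $B=m^A$. For large $m$, the family $\mathcal Q_m$ splits into at most $e^{Cm\log m}$ classes, such that $|\mathbb E_q\psi-\mathbb E_{q'}\psi|\le CB^{-1/2}$ for every test function $\psi$ and all $q,q'$ in the same class.*

*Proof.* We may treat each number of pairs separately. Put $L=(m+1)^2$, and let $\tilde v$ be the conditional variance computed from the kernel
$$\tilde k(s,s')=\sigma^2\prod_{j=1}^c\frac1{E_L(\omega_j(s_j-s_j')^2/2)} .$$
By Lemma 4 and the Schur product theorem, the two Gram matrices on the inputs together with $\xi$ agree, as quadratic forms, up to factors $(1\pm e^{-m})^c$. A conditional variance is the minimum of this form over vectors whose coordinate at $\xi$ is 1. So $\tilde V=\tilde v+\tau^2$ equals $(v+\tau^2)(1+O(e^{-m}))$.

Moreover, $\tilde V$ is a rational function of $\xi$, $\sigma^2$, $\tau^2$, $\omega$ and the inputs. It has degree $m^{O(1)}$ and a positive denominator.

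*Labels.* Define the label of $\xi$ to be the list of signs of
$$\mu_i(\xi)-j/B\quad\text{and}\quad\tilde V(\xi)-j/B\qquad(1\le i\le d,\ j\in\mathbb Z,\ |j|\le B^2).\tag{10}$$
The label determines $\mathbb E[\psi(z)\mid\xi]$ up to $O(B^{-1/2})$, uniformly over $\mathcal Q_m$:

- If $\tilde V>B$, the conditional density is $O(B^{-1/2})$.
- If $\tilde V\le B$ and some $|\mu_i|>B$, Chebyshev's inequality gives the unit cube mass $O(1/B)$.
- Otherwise the label fixes $\mu$ and $\sqrt{v+\tau^2}$ up to $O(B^{-1/2})$.

*Rounding.* Along a line parallel to an axis, the derivative of $\mu_i$ has the form $e^{-\omega x^2/2}\sum_{n\le m}(a_n+a_n'x)e^{l_nx}$. By Rolle's theorem, such a sum vanishes identically or has at most $2m-1$ real zeros. So on such a line, each function in (10) vanishes identically or has $m^{O(1)}$ zeros.

Round the coordinates of $\xi$ to $\delta\mathbb Z$, one at a time. They are independent with bounded densities, so the label changes with probability at most $\delta B^2m^{O(1)}$. Choose $\delta=m^{-O(1)}$ to make this at most $1/B$. The rounded point lies outside $[-B,B]^c$ with probability at most $1/B$. Thus the table of labels on $\delta\mathbb Z^c\cap[-B,B]^c$ determines $\mathbb E_q\psi$ up to $O(B^{-1/2})$. These tables define the classes.

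*Counting.* At each of these lattice points, $\mu_i$ is a polynomial of degree $m^{O(1)}$ in $O(m)$ variables. These are its coefficients and the numbers $e^{-\omega_j\delta^2/2}$ and $e^{\pm\omega_js_{nj}\delta}$. Treat them as independent of the $O(m)$ variables in $\tilde V$. A table is then a sign vector of $m^{O(1)}$ polynomials of degree $m^{O(1)}$ in $O(m)$ variables.

Any $M$ real polynomials of degree at most $D$ in $n\le M$ variables realize at most $(8eDM/n)^n$ vectors in $\{-,0,+\}^M$ (Warren, 1968; Goldberg and Jerrum, 1995). This gives $e^{O(m\log m)}$ tables. ∎

*Proof of the lower bound.* Apply Lemma 5 with $A=\lceil4\beta+5\rceil$. Choose an integer $k\asymp(m\log m)^{1/d}$ such that $e^{k^d/8}$ exceeds the number of classes.

Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^d$ and integral zero. Let $\psi_j(z)=\psi(kz-j)$ for $j\in\{0,\dots,k-1\}^d$. For a small constant $a>0$ and any signs $e_j=\pm1$, the density
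$$p_e=\gamma+ak^{-\beta}\sum_je_j\psi_j$$
belongs to $\mathcal P(\beta,H)$.

By the Gilbert–Varshamov bound, there are at least $e^{k^d/8}$ sign vectors that differ pairwise in at least a quarter of their entries. Assign any $q_e\in\mathcal Q_m$ to each. Two of these, $q_e$ and $q_{e'}$, share a class.

The function $g=\sum_j(e_j-e_j')\psi_j$ is bounded by a constant, and $g/(Ck)$ is a test function. Therefore
$$C^{-1}k^{-\beta}\le\int g\,(p_e-p_{e'})\le C\|q_e-p_e\|_{\rm TV}+C\|q_{e'}-p_{e'}\|_{\rm TV}+CkB^{-1/2}.$$
Since $k\le m^2$, the last term is $o(k^{-\beta})$. By Pinsker's inequality, one of the two divergences is at least $C^{-1}k^{-2\beta}$. ∎

## E Proof of Theorem 3

### E.1 The case $c\ge d$

Necessity follows from Theorem 1. For sufficiency, take $c=d$ and fix $\alpha\in(0,1]$ with $1/(400\alpha^2)\ge b$. We construct a map $T$ for which both $\mathrm{KL}(p_T\|p)$ and $\mathbb E\,D(\nabla T)$ are small.

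*Step 1: aligning the cubes.* Take $p_0$ from Lemma 1, and write $z=(z_1,z')$. The projections of its cubes onto the $z'$ coordinates are equal or disjoint. Choose a smooth compactly supported $g_1$, constant on each projection, so that the shear $z\mapsto(z_1+g_1(z'),z')$ gives the cubes disjoint ranges in $z_1$. A second such shear, $z\mapsto(z_1,z'-g_2(z_1))$, moves them all into $\mathbb R\times[0,\delta']^{d-1}$.

Let $\Psi$ be the inverse of the composition, with $\Psi=\mathrm{id}$ if $d=1$. It preserves volume and is bi-Lipschitz, and $\Psi-\mathrm{id}$ is bounded together with all its derivatives. The density $p_0\circ\Psi$ is a product $\prod_i\nu_i(z_i)$. On its support, $\nabla\Psi=I$.

*Step 2: a coordinatewise map.* Mollify each $\nu_i$ with a compactly supported kernel of width $t$, and mix it with $\mathcal N(0,\alpha^2)$, giving the latter weight $t$. Let $G_i$ be the increasing map from $\mathcal N(0,1)$ to this mixture.

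For large $x$, the normal tail function $\bar\Phi$ satisfies $t\,\bar\Phi(G_i(x)/\alpha)=\bar\Phi(x)$. Mills' ratio then gives $G_i(x)-\alpha x\to0$ and $G_i'(x)\to\alpha$. The same holds as $x\to-\infty$.

So $T_0=\Psi\circ G$ is bi-Lipschitz, $T_0-\alpha\,\mathrm{id}$ is bounded, and $\nabla T_0$ is uniformly continuous. As $t\to0$, we have $p_{T_0}\to p_0$ in $L^1$ with a common bound $Ce^{-b|z|^2}$. Also $D(\nabla T_0)=D(\nabla\Psi\circ G)$, because $\nabla G$ is diagonal. This quantity is bounded uniformly in $t$ and vanishes with probability tending to one. By Lemma 1, $\mathrm{KL}(p_{T_0}\|p)+\mathbb E\,D(\nabla T_0)$ can be made arbitrarily small.

*Step 3: realization.* Let $T=T_0*\varphi_u$. As $u\to0$, the differences $T-T_0$ and $\nabla T-\nabla T_0$ tend to zero uniformly. For small $u$, the map $T$ is therefore a bi-Lipschitz diffeomorphism with $p_T\le Ce^{-b|z|^2}$, and the sum above stays small. The function $T-\alpha\,\mathrm{id}$ is entire and bounded on $|\operatorname{Im}\zeta|<1$, so Lemma 3 applies.

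Let $\varepsilon\to0$ in that lemma. By (4), $q\to p_T$ in $L^1$ and $q\le Ce^{-b|z|^2}$. Since $|\log p_T|\le C(1+|z|^2)$, dominated convergence gives
$$\Delta_p(q,r_2)=\Delta_{p_T}(q,r_2)+\int q\log\frac{p_T}p\le\mathbb E\,D(\nabla T)+\mathrm{KL}(p_T\|p)+o(1).\qquad∎$$

### E.2 The case $c<d$: sufficiency

Multiply $A$ on the right by an orthogonal matrix to make its columns orthogonal. Let $r(\xi\mid z)$ be the exact conditional in the model $z=\mu_0+A\xi+s\eta$. It is factorized.

Take all $\omega_j=u^2$, and use the $2c$ inputs $\pm e_j/u$, where $e_j$ are the coordinate vectors. With $A_j$ the columns of $A$, choose
$$\mu(\xi)=e^{-u^2|\xi|^2/2}\Big(\mu_0\cosh(u\xi_1)+\sum_jA_j\frac{\sinh(u\xi_j)}u\Big).$$
As $u\to0$, this tends to $\mu_0+A\xi$ in $L^2(\gamma)$.

The variance is $v(\xi)=\sigma^2v_1(u\xi)$ for a fixed real-analytic function $v_1$, which is positive at 0 and tends to 1 at infinity. In particular, $\log v_1$ is locally integrable. Set $\sigma^2=s^2/v_1(0)$. Then $\mathbb Ev\to s^2$ and $\mathbb E\log v\to\log s^2$. By (1), as $u,\tau\to0$,
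$$\Delta_p=\mathbb E\Big[\frac{|\mu-\mu_0-A\xi|^2+d(v+\tau^2)}{2s^2}-\frac d2-\frac d2\log\frac v{s^2}\Big]\to0.\qquad∎$$

### E.3 The case $c<d$: necessity

We use the following fact twice.

> (F) If a polynomial $P$ is positive on a nonempty open set and $\log P$ is rational there, then $P$ is constant.

To see this, restrict to a line. At any complex root of $P$, the function $P'/P$ has a nonzero residue, whereas the derivative of a rational function has none.

**Lemma 6.** *Let $u:\mathbb R^c\to\mathbb R^d$ and $\lambda:\mathbb R^c\to\mathbb R$ be polynomials of degree at most two, with $\lambda\not\equiv0$. Suppose that*
$$x\mapsto\gamma(x)\exp\big(u(x)\cdot y-\tfrac12\lambda(x)|y|^2\big)$$
*is a probability density for almost every $y\in\mathbb R^d$. Then $c\ge d$.*

*Proof.* Write the density as $(2\pi)^{-c/2}\exp(-\frac12x^\top\Lambda(y)x+l(y)\cdot x+l_0(y))$. Here $\Lambda(y)=I+B(y)+|y|^2A$, with $B$ linear. For almost every $y$,
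$$\Lambda\succ0,\qquad\log\det\Lambda=2l_0+l^\top\Lambda^{-1}l .$$
By continuity, $\Lambda\succeq0$ everywhere and the identity holds near 0. By (F), $\det\Lambda\equiv1$.

Suppose first that $A=0$. Positivity forces $B=0$, so $u$ and $\lambda$ are affine and $2l_0+|l|^2\equiv0$. The quartic terms of this identity show that $\lambda$ is constant. The quadratic terms then give $\nabla u\,\nabla u^\top=\lambda I_d$. As $\nabla u$ has $c$ columns and $\lambda\ne0$, we get $c\ge d$.

Suppose next that $A\succeq0$ has rank $a\ge1$. Positivity forces the block of $B$ on $\ker A$ to vanish. Relative to $\operatorname{range}A\oplus\ker A$,
$$\Lambda(y)=\begin{pmatrix}I+B_1(y)+|y|^2A_1&B_2(y)\\B_2(y)^\top&I\end{pmatrix},\qquad A_1\succ0 .$$
The Schur complement is $I+B_1(y)+G(y)$, where $G(y)=|y|^2A_1-B_2(y)B_2(y)^\top$. It is positive semidefinite with determinant 1. Scaling $y$ shows that $G(y)\succeq0$ and $\det G(y)=0$ for all $y$. Hence the semialgebraic set
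$$Z=\{(w,y)\in S^{a-1}\times\mathbb R^d:\ w^\top G(y)w=0\}$$
projects onto $\mathbb R^d$.

For fixed $w$, the fiber is the null space of a positive semidefinite form in $y$. On it, $|B_2(y)^\top w|^2=|y|^2\,w^\top A_1w$. So $y\mapsto B_2(y)^\top w$ embeds the fiber in $\mathbb R^{c-a}$. Thus $d\le\dim Z\le(a-1)+(c-a)<c$. ∎

Now let $c<d$, and suppose $\Delta_p(q_k,r_k)\to0$ with each $r_k$ Gaussian. Put $V_k=v_k+\tau_k^2$, and marginalize out $f$ to get
$$Q_k(\xi,z)=\gamma(\xi)\,\mathcal N(z;\mu_k(\xi),V_k(\xi)I),\qquad R_k(\xi,z)=p(z)\,\mathcal N(\xi;m_k(z),S_k(z)).$$
Then $\mathrm{KL}(Q_k\|R_k)\to0$. For large $k$, this forces $V_k>0$ and $p>0$ almost everywhere. It also gives $\|Q_k-R_k\|_1\to0$, so $e_k=\log(Q_k/R_k)$ tends to zero in probability under both laws. We drop the index $k$ where convenient.

*Step 1: the noise does not vanish.* We claim that $1/V_k(\xi)=O_P(1)$. If not, there are $\epsilon_k\to0$ and $\kappa>0$ with $\mathbb P(V_k(\xi)\le\epsilon_k)\ge\kappa$ along a subsequence.

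Let $n=(c+1)(c+2)/2$, the dimension of the space of polynomials of degree at most two on $\mathbb R^c$. Draw $z_0\sim q$. Then draw $\xi_0,\dots,\xi_n$ independently from $Q(\cdot\mid z_0)$, and finally $z_1\sim Q(\cdot\mid\xi_0)$. By Jensen's inequality and exchangeability, the event
$$E=\{V(\xi_0)\le V(\xi_i)\le\epsilon_k\text{ for all }i\}$$
has probability at least $\kappa^{n+1}/(n+1)$.

We show that, on $E$ and for every $i$,
$$e(\xi_i,z_0),\qquad e(\xi_i,z_1),\qquad\log\frac{p(z_1)}{p(z_0)}\qquad\text{are }o_P(1).\tag{11}$$

The pairs $(\xi_i,z_0)$ and $(\xi_0,z_1)$ have law $Q$, which settles their terms. Both $z_0$ and $z_1$ have law $q$, which tends to $p$ in $L^1$, and $z_1-z_0=o_P(1)$ on $E$. Lusin's theorem applied to $\log p$ settles the last term.

It remains to treat $(\xi_i,z_1)$ for $i\ge1$. The density of $(\xi_0,\xi_i,z_0,z_1)$ is
$$\frac{Q(\xi_0,z_0)\,Q(\xi_0,z_1)\,Q(\xi_i,z_0)}{\gamma(\xi_0)\,q(z_0)} .$$
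Swapping $z_0$ and $z_1$ gives a second law, under which $(\xi_i,z_1)\sim Q$. The likelihood ratio of the first law to the second is
$$J=\frac{Q(z_0\mid\xi_i)}{Q(z_1\mid\xi_i)}\cdot\frac{q(z_1)}{q(z_0)} .$$
The second factor is $O_P(1)$, because $q\to p$ in $L^1$. The first is $O_P(1)$ on $E$, because there
$$|z_1-\mu(\xi_i)|\le|z_1-z_0|+|z_0-\mu(\xi_i)|=O_P\big(\sqrt{V(\xi_i)}\big).$$
For any $t,M>0$,
$$\mathbb P\big(E,\ |e(\xi_i,z_1)|>t\big)\le\mathbb P(E,\ J>M)+M\,Q(|e|>t).$$
This proves (11).

Now rescale by setting
$$y=\frac{z_1-z_0}{\sqrt{V(\xi_0)}},\qquad x_i=S(z_0)^{-1/2}(\xi_i-m(z_0)).$$
Let $\tilde r(x\mid y)$ be the Gaussian density $r(\cdot\mid z_1)$ in the coordinate $x$, so that $\tilde r(\cdot\mid0)=\gamma$. By (11), on $E$,
$$\log\frac{\tilde r(x_i\mid y)}{\gamma(x_i)}=u_i\cdot y-\tfrac12\lambda_i|y|^2+o_P(1)\qquad(0\le i\le n),\tag{12}$$
where
$$\lambda_i=\frac{V(\xi_0)}{V(\xi_i)}\le1,\qquad\lambda_0=1,\qquad u_i=\frac{\sqrt{V(\xi_0)}\,(\mu(\xi_i)-z_0)}{V(\xi_i)}=O_P(1).$$
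The law of $(x_0,\dots,x_n)$ tends in total variation to that of independent standard normals. Hence the matrix of quadratic interpolation at $x_1,\dots,x_n$ has inverse $O_P(1)$.

The event $E$ depends only on $(z_0,\xi_0,\dots,\xi_n)$. Given these variables, $y\sim\mathcal N(u_0,I)$. Since $\mathbb P(E)$ is bounded below, we can fix for each $k$ a value of them in $E$ with two properties:

- The $x_i$, the $u_i$ and the inverse interpolation matrix stay bounded.
- The errors in (12) tend to zero in conditional probability.

Pass to a subsequence along which $x_i,u_i,\lambda_i$ converge and the errors tend to zero for almost every $y$.

For such $y$, the quadratic polynomial $\log(\tilde r(\cdot\mid y)/\gamma)$ converges coefficientwise to $u(x)\cdot y-\frac12\lambda(x)|y|^2$. Here $u$ and $\lambda$ interpolate the limiting values for $i=1,\dots,n$. Equation (12) with $i=0$ gives $\lambda(x_0)=1$.

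By Fatou's lemma, the limit of $\tilde r(\cdot\mid y)$ is integrable. Its precision matrix is therefore positive definite, and by continuity it integrates to one. Lemma 6 gives $c\ge d$, a contradiction.

*Step 2: compactness.* The marginals of $Q_k$ and $R_k$ are tight. A Gaussian that gives mass $3/4$ to a fixed ball has bounded mean and covariance. So $\mu_k$, $V_k$, $m_k$ and $S_k$ are all $O_P(1)$.

By Step 1, $r_k(\xi\mid z)=e^{-e_k}Q_k/p(z)=O_P(1)$. Under $R_k$, this quantity equals $\det(2\pi S_k)^{-1/2}e^{-|\eta|^2/2}$ for a standard normal $\eta$. Hence $1/\det S_k=O_P(1)$, and so $S_k^{-1}=O_P(1)$.

Both conditionals thus lie, with high probability, in compact families of Gaussians. So $(Q_k)$ is equicontinuous in $L^1$ under translations of $z$, and $(R_k)$ under translations of $\xi$. Since $\|Q_k-R_k\|_1\to0$, the Kolmogorov–Riesz theorem gives a subsequence with a common $L^1$ limit.

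Along a further subsequence, almost all conditionals converge in $L^1$. An $L^1$ limit of Gaussian densities is a Gaussian density. Therefore, almost everywhere,
$$\gamma(\xi)\,\mathcal N(z;\mu(\xi),V(\xi)I)=p(z)\,\mathcal N(\xi;m(z),S(z)).$$

*Step 3: the limit is linear.* Put $\lambda=1/V$ and $u=\mu/V$. For almost every $z$, the function
$$-\tfrac12\lambda(\xi)|z|^2+u(\xi)\cdot z+\Big(\tfrac d2\log\lambda(\xi)-\frac{|u(\xi)|^2}{2\lambda(\xi)}\Big)$$
agrees almost everywhere with a polynomial in $\xi$ of degree at most two. Choose $d+2$ such values of $z$ for which the vectors $(1,z,|z|^2)$ are linearly independent. Then $\lambda$, $u$ and the bracketed term are each polynomials of degree at most two.

By (F), $\lambda$ is constant. Hence $|u|^2$ has degree at most two, and $u$ is affine. Thus $V=s^2$ and $\mu(\xi)=\mu_0+A\xi$. Integrating out $\xi$ gives $p=\mathcal N(\mu_0,AA^\top+s^2I)$. ∎
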